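# Static Risk-Based Group Testing Attains the Shannon Limit Under Imperfect Tests in Large Low-Risk Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least cost at which a heterogeneous population can be screened with an imperfect test when any number of stages and any overlapping groups are allowed. The risk distribution is fixed, the batch size grows, the sensitivity is below one, and there is no dilution. We determine the optimal cost per subject whenever the entropy per positive subject exceeds a constant that depends only on the test and the costs. We do so in two models. (1) With perfect specificity, we find the exact number of tests per subject needed for vanishing error, including the exact cost of high-risk subjects. (2) With imperfect specificity and a confirmatory assay whose results are available during screening, we find the minimum of testing and misclassification costs, up to a term exponentially small in the cost of a false negative. This result also needs an explicit cap on risks and a condition on the specificity. In both models, a static scheme that sees only the risk ranking of each batch attains the optimum. Our sufficient condition for the first model holds for a published chlamydia risk distribution, taken at reported infection rates.

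**Keywords:** group testing • risk-based testing • imperfect tests • static schemes • channel capacity

## 1. Introduction and Motivation

Group testing, introduced by Dorfman (1943), saves tests by applying one assay to the specimens of several subjects. In public health screening, subjects differ in risk, their risks must be estimated, and the assay makes errors. Aprahamian et al. (2020) bring these features into one model and minimize a weighted sum of false negatives, false positives, and tests over two-stage Dorfman schemes. Their schemes are *static*: one protocol, written in terms of risk ranks, serves every batch. In their experiments, static schemes cost only a few percent more than the *dynamic* schemes of Hwang (1975) and Aprahamian et al. (2019), which are redesigned for each risk vector. They call this gap the price of implementability, and they ask what can be gained from more stages and overlapping groups.

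This leads to two basic questions. What is the least cost that any scheme can achieve? Does a ranking of the subjects suffice to achieve it?

Information theory gives a lower bound, because a test conveys at most the capacity of its error channel (Baldassini et al. 2013). Known schemes match this bound mainly when the prevalence tends to zero. In particular, Scarlett (2019) matches it to first order for tests with perfect specificity when there are $N^a$ positives among $N$ subjects, $0<a<1$. At fixed prevalence, gaps remain even for perfect tests. Aldridge (2019) obtains more than 0.95 bits per test for homogeneous populations with prevalence at most 1/2. For heterogeneous populations, Kealy et al. (2014), improving on Li et al. (2014), exceed the entropy by a constant number of tests per positive subject. When both kinds of test error occur, Hintze et al. (2024) show that identifying every subject takes order $N\ln N$ tests. To our knowledge, the optimal cost per subject under false negative errors has not been determined at any fixed prevalence where grouping is useful.

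Our contributions are as follows. First, we determine this cost in two models, for all populations with enough entropy per positive subject (Theorems 1 and 2, which state the remaining conditions). Second, we show that static schemes attain it. Thus the price of implementability vanishes against all dynamic schemes, up to the exponentially small term in Theorem 1. Third, for perfect specificity we strengthen the Shannon bound for high-risk subjects and identify a risk above which individual testing is optimal. These results concern large batches and many stages. They identify the limit of what is achievable, rather than a protocol for batches of 60.

The main difficulty is that an optimal scheme can waste almost nothing, even in the last few tests that isolate a positive subject. We first show that the dependence created by a group test can be removed at no cost. We then use a fixed-point argument to pack subjects into groups that all have the most informative probability of being positive. Keeping each query at this probability goes back to Horstein (1963). Our removal of dependence adapts successive decoding and diagonal layering from communication theory (Foschini 1996, Grant et al. 2001), and our packing resembles first-fit-decreasing bin packing.

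Section 2 gives the notation, and Section 3 states the models and main results. Section 4 develops the scheme. Section 5 presents a case study, and Section 6 concludes. All proofs are in the appendices.

## 2. The Notation and the Decision Problem

A batch has $N$ subjects. Their estimated risks are independent copies of $\tilde P$, whose law $\mu$ is known and is concentrated on $(0,p_{\max}]$, with $p_{\max}<1$. As in the expectation-based model of Aprahamian et al. (2020), estimation errors are independent and unbiased. Hence, given the estimates, the statuses $D_i$ are independent Bernoulli variables whose means are the estimates.

Any set of subjects can be tested. The outcome is positive with probability $Se$ if the set contains a positive subject, and with probability $1-Sp$ otherwise. Errors are independent across tests. We assume $0<Se<1$ and $Se+Sp>1$, and write $\theta=1-Se$.

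A *dynamic scheme* sees all estimated risks and chooses each action from the past outcomes, possibly at random. A *static scheme* is one decision tree, chosen in advance from $\mu$ and $N$, that refers to subjects only by the ranks of their estimated risks. Ties are broken at random. The number of stages and the group sizes are unrestricted.

Let $h$ be the binary entropy in nats. A group that contains a positive subject with probability $u$ tests positive with probability $Q(u)$, and its test conveys information $I(u)$, where

$$Q(u)=(1-Sp)(1-u)+Se\,u,\qquad I(u)=h(Q(u))-(1-u)h(Sp)-u\,h(Se).$$

The strictly concave function $I$ has a maximizer $\pi\in(0,1)$, and $C=I(\pi)$ is the capacity of the test. We write $x\wedge y=\min\{x,y\}$, $x\oplus y=x+y-xy$, and $\delta_r$ for the unit mass at $r$.

## 3. Optimization Models and the Optimal Cost

### 3.1. Optimization Models

**Confirmatory Testing Model (CT).** Here $Sp<1$. A subject is classified as positive by being sent to an error-free individual confirmatory assay. This may happen at any time, and the scheme may use the result. Let $T$ be the number of screening tests, $FN$ the number of positive subjects never sent, and $FP$ the number of negative subjects sent. The objective is

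$$\mathbf E[T+\lambda_1FN+\lambda_2FP],\qquad \lambda_1,\lambda_2>0.$$

This is the objective of Aprahamian et al. (2020), in units of one test. They also price a false positive as a confirmatory test.

**Perfect Specificity Model (PS).** Here $Sp=1$ and there is no confirmatory assay. The objective is to minimize $\mathbf E[T]/N$ while the expected fraction of misclassified subjects tends to zero.

Define

$$b=\begin{cases}1-e^{-C\lambda_2}&\text{in CT},\\ 1&\text{in PS},\end{cases}\qquad \rho=\frac{b\,Q(\pi)}{Se}.$$

Then $\rho<b$, and $\rho=\pi$ in PS. Our construction requires

$$Q(\rho\pi)\le \pi Q(\pi).\tag{1}$$

This says that one positive individual test raises a risk of $\rho\pi$ to at least $b$. It always holds in PS.

### 3.2. The Optimal Cost

Our condition on the population is

$$\mathbf E[h(\tilde P)]\ge K\,\mathbf E[\tilde P].\tag{2}$$

It holds if all risks are at most $e^{-K}$. It also permits high-risk subjects, provided there are enough low-risk ones.

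**Theorem 1.** *In CT, let $c^*=\mathbf E[h(\tilde P)+\tilde P\ln b]/C$.*

1. *For every $\mu$ and $N$, every dynamic scheme has expected cost at least $N(c^*-e^{-C\lambda_1}/C)$.*
2. *Suppose that (1) holds. There is a constant $K$, depending only on $Se$, $Sp$, and $\lambda_2$, with the following property. If $\tilde P\le\rho$ almost surely and (2) holds, then as $N\to\infty$ there are static schemes that have expected cost at most $(c^*+o(1))N$ and find every positive subject with probability tending to one.*

For PS, define

$$g(p)=\begin{cases}h(p)/C,&p\le\pi,\\[2pt] 1+(1-Se\,p)\,g\!\left(\dfrac{\theta p}{1-Se\,p}\right),&\pi<p<1.\end{cases}$$

The second line describes one individual test. A negative outcome multiplies the odds by $\theta$, so the recursion terminates.

**Theorem 2.** *In PS, the following statements hold.*

1. *For every $\mu$ and $N$, a dynamic scheme that misclassifies an expected fraction $\varepsilon$ of the subjects satisfies*
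$$\frac{\mathbf E[T]}N\ge \mathbf E[g(\tilde P)]-\frac{h(\varepsilon)}C-\frac{\varepsilon}{Se\,(1-p_{\max})}.$$
2. *There is a constant $K$, depending only on $Se$, with the following property. If (2) holds, then as $N\to\infty$ there are static schemes that use at most $(\mathbf E[g(\tilde P)]+o(1))N$ tests and classify all subjects correctly with probability tending to one.*

The constant $K$ from our proof is large. Theorem 3 gives an explicit condition that can replace (2) and is much less demanding.

**Remark 1.** The theorems also price imperfect observation of risk. Suppose that the true risk $P$ satisfies their hypotheses and is at most $\rho$. Then so does $\tilde P$, by Jensen's inequality. Observing $P$ rather than $\tilde P$ saves $(\mathbf E[h(\tilde P)]-\mathbf E[h(P)])/C$ per subject. This is exact in PS and holds within $e^{-C\lambda_1}/C$ in CT.

## 4. Structural Properties and the Testing Scheme

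### 4.1. Ordered Groups

A *dummy* is a fictitious subject whose status the tester draws. Tests involving dummies can be simulated. If a group has a positive dummy or no real member, the tester draws the outcome. Otherwise, the tester tests its real members.

An *ordered group* is a list of independent members, real or dummy, with risks $r_1,\dots,r_m$. Put $v_0=0$ and $v_i=v_{i-1}\oplus r_i$. We say that member $i$ *occupies* $[v_{i-1},v_i]$. After a test with outcome $Y$, its *updated risk* is

$$r_i'=\Pr(D_i=1\mid Y,D_{i+1},\dots,D_m)\in\left\{r_i,\ \frac{Se\,r_i}{Q(v_i)},\ \frac{\theta r_i}{1-Q(v_i)}\right\}.\tag{3}$$

The first value occurs when a later member is positive. Otherwise, the second and third values follow a positive and a negative outcome, respectively. Note that $\mathbf E[r_i']=r_i$ and $r_i'\ge\theta r_i$.

For a member of risk $r$ and a function $\phi$, write $\Delta\phi=\phi(r)-\mathbf E[\phi(r')]$. Define

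$$j(u)=\frac{(1-\pi)I(u)}{1-u},\qquad L(u)=Se\ln\frac{Se}{Q(u)}+\theta\ln\frac{\theta}{1-Q(u)}.$$

**Lemma 1.** *If $v_m=\pi$, a member occupying $[u,v]$ has $\Delta h=j(v)-j(u)$. For $u\in[0,\pi]$, $j$ is a concave function of $-\ln(1-u)$, with slope $(1-\pi)L(u)/(1-u)\ge C$. In particular, while $u\oplus r\le\pi$, the difference $j(u\oplus r)-j(u)$ is nonincreasing in $u$ and is at least $Cr$.*

Since $j(0)=0$ and $j(\pi)=C$, no capacity is wasted when real members cover $[0,\pi]$.

### 4.2. The Cost of a Population

A *population* $\alpha$ is a finitely supported nonnegative measure on $[0,1]$. Its $n$th instance has $\lfloor n\alpha(\{r\})\rfloor$ independent subjects of each known risk $r$.

In this subsection, cost means $T+\lambda_2FP$ in CT and $T$ in PS. A procedure *fails* if it misses a positive subject in CT, or misclassifies any subject in PS. Let $V(\alpha)$ be the infimum of all $v$ for which there are randomized procedures whose cost on the $n$th instance never exceeds $vn$ and whose failure probability tends to zero.

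**Lemma 2.**

1. *$V$ is monotone, positively homogeneous, and subadditive, and $V(\delta_b)\le c_b:=(h(b)+b\ln b)/C$.*
2. *There is a constant $c$ such that $V(\delta_r)\le cr^{1/3}$ for all $r$.*
3. *For each $p<1$ there is a bounded function $\omega$, with $\omega(d)\to0$ as $d\to0$, such that*
$$V(\alpha+a\delta_r)\le V(\alpha+a\delta_{r'})+a\,\omega(d)$$
*whenever $a\ge0$, $r,r'\in[0,p]$, and $|r-r'|\le d$. Hence $V$ extends to a weakly continuous function on the finite measures on $[0,p]$.*

Let $\Gamma$ assign nonnegative weights, with total $|\Gamma|$, to finitely many ordered groups. Let $\mathrm{In}(\Gamma)$ be the weighted sum of $\delta_{r_i}$ over their real members. Let $\mathrm{Out}(\Gamma)$ be the corresponding sum of the laws of $r_i'$.

**Lemma 3.** *For every population $\alpha$,*
$$V(\alpha+\mathrm{In}(\Gamma))\le|\Gamma|+V(\alpha+\mathrm{Out}(\Gamma)).$$

This is the key reduction. The members of a tested group are dependent, and their updated risks involve statuses that are not yet known. Nevertheless, they can be treated as independent subjects with those risks.

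### 4.3. Filling the Groups

Let $\nu$ be a nonzero measure on $(0,\rho]$ with total mass at most one. Put

$$G(r)=h(r)-\frac{h(b)}b\,r,\qquad \tau_0=\frac1C\int G\,d\nu .$$

In CT, set $q=\rho\pi$. In PS, let $q>0$ satisfy $\nu([q,\pi])>\tau_0$. For $0<s\le\rho$, put $t=\max\{q,s\}$ and

$$\gamma(s)=\begin{cases}\min\{2j(\pi\wedge(s/\rho)),\ C(1-s)\}&\text{in CT},\\ j(\pi\wedge\max\{t\oplus s,\ s/\pi\})-j(t)&\text{in PS}.\end{cases}\tag{4}$$

By Lemma 1, the first expression is an upper bound for $\gamma(s)$ in PS as well. Finally, let $\kappa=\min\{\theta\ln(1/\theta),\,Ce^{-C}\}$ and

$$\ell_s(r)=\begin{cases}r\max\{\ln(s/r),\,C\},&0\le r<s,\\ \kappa s\,(1-r/b),&s\le r\le b.\end{cases}$$

**Theorem 3.** *Suppose that (1) holds, that $q$ is as above, and that*
$$\int\ell_s\,d\nu\ \ge\ \tau_0\,\gamma(s)\quad\text{for all }s\in(0,\rho].\tag{5}$$
*Then $V(\nu)\le C^{-1}\int(h(r)+r\ln b)\,d\nu(r)$.*

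Condition (5) compares supply with demand. The right side bounds the capacity left in gaps that cannot take a subject of risk $s$. The left side measures the information that smaller risks will have to supply. Since $\theta>0$, a negative result shrinks a risk without removing it, so small risks are produced at every scale.

**Lemma 4.** *Under (1), there is a constant $K_0$, depending only on $Se$, $Sp$, and $b$, such that $\int G\,d\nu\ge K_0\int r\,d\nu$ implies (5), with a suitable $q$ in PS.*

**Lemma 5.** *There are static schemes whose cost never exceeds $(V(\mu)+o(1))N$ and whose failure probability tends to zero.*

## 5. Case Study: Chlamydia Screening

Aprahamian et al. (2020) fit a mixture of two exponential distributions to U.S. chlamydia rates, after tripling the reported rates to allow for underreporting. Removing that factor gives the density

$$0.235\,\beta_1e^{-\beta_1p}+0.765\,\beta_2e^{-\beta_2p},\qquad \beta_1=77.124,\quad\beta_2=3875.496.$$

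We use their sensitivity $Se=0.95$ and take $Sp=1$. Then $C\approx0.5941$ and $\pi\approx0.4715$. Let $\mu$ be this distribution conditioned on $(0,\pi]$, which removes mass below $10^{-15}$.

**Corollary 1.** *For this population and test, the optimal number of tests per subject in PS is exactly $\mathbf E[h(\tilde P)]/C\approx0.0281$, and static schemes attain it as $N\to\infty$.*

For comparison, the usual low-risk approximation $2\,\mathbf E[(Se\,\tilde P)^{1/2}]$ gives about 0.067 tests per subject for risk-based Dorfman testing. Dorfman testing also misses $1-Se^2=9.75\%$ of the positive subjects placed in groups. We do not claim Corollary 1 for the tripled rates.

Their full set of test and cost parameters is $Se=0.95$, $Sp=0.99$, $\lambda_1=2927/55$, and $\lambda_2=1$. These give $C\approx0.566$, $b\approx0.432$, and $\rho\approx0.210$. Condition (1) reads $0.105\le0.222$, and the two bounds of Theorem 1 differ by less than $10^{-12}$ per subject. Theorem 1 therefore applies to this assay for populations of sufficiently low risk. We have not verified its population condition for chlamydia.

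## 6. Conclusions and Suggestions for Future Research

Under the conditions of Theorems 1 and 2, the optimal cost of screening with an imperfect test is an explicit average over the risk distribution, and a ranking of each batch suffices to attain it.

Several questions remain. Our schemes use very large batches, large groups, and many stages, and we give no rate of convergence. The construction for CT uses confirmatory results during screening, whereas its lower bound holds whether or not they are used. Dilution, correlated test errors, and adversarial errors in risk estimates are outside our models. It would also be useful to characterize all risk distributions for which the lower bounds are attained.

## Appendix A. Mathematical Proofs

**Proof of Lemma 1.** If a member after $i$ is positive, then $Y$ says nothing about members $1,\dots,i$. All members after $i$ are negative with probability $(1-\pi)/(1-v_i)$. Hence the mutual information between $(D_1,\dots,D_i)$ and $Y$, given the later statuses, is $j(v_i)$. The chain rule gives the formula for $\Delta h$.

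Differentiation gives $I(u)+(1-u)I'(u)=L(u)$, and hence the stated slope. The function $L$ is convex and $L(1)=0$, so $L(u)/(1-u)$ is nonincreasing. At $u=\pi$ the slope is $L(\pi)=C$. Finally, passing from $u$ to $u\oplus r$ increases $-\ln(1-u)$ by $-\ln(1-r)\ge r$. □

**Proof of Lemma 2.** We use the following *padding principle*. Suppose that subjects carry labels in the support of $\alpha$ and, given the labels, are independent with risks equal to their labels. Suppose also that, with high probability, each label $r$ occurs at most $n\alpha(\{r\})+o(n)$ times. Adding dummies produces an instance of $\alpha$ of slightly larger order. Thus, for each $\epsilon>0$, the subjects can be resolved at cost $(V(\alpha)+\epsilon)n$ with vanishing failure probability.

*Part 1.* Padding and splitting give the first three properties. In CT, confirming all subjects of risk $b$ costs $\lambda_2(1-b)=c_b$ per subject, by the law of large numbers. In PS, subjects of risk $b=1$ need no test. Here and below, a procedure that would exceed its budget is stopped.

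*Part 2.* The case $r=0$ is trivial. Otherwise, put $r_k=r(1-Se/2)^k$ and $m_k=\lceil r_k^{-1/2}\rceil$.

In round $k=0,\dots,\lceil\ln^2n\rceil$, split the subjects not yet found positive into groups of size $m_k$, with at most one smaller group. Test each group $O(\ln(2m_k))$ times. Flag it if the fraction of positive outcomes exceeds $(Se+1-Sp)/2$. By Hoeffding's inequality, this decision can be made wrong with probability at most $1/(2m_k)$. Confirm each member of a flagged group in CT, or test it once in PS. After the last round, declare the remaining subjects negative.

No negative subject is ever found positive. Each round finds each remaining positive with probability at least $Se/2$, so the failure probability vanishes.

The expected cost of round $k$ is
$$O\big((n/m_k+1)\ln(2m_k)+nm_kr_k\big)=O\big(nr_k^{1/3}+\ln(2m_k)\big).$$
For fixed $k$, the groups have bounded size and behave independently given the statuses and the past. By induction and the law of large numbers, with high probability at most $nr_k+o(n)$ positives enter round $k$, and its cost is $O(nr_k^{1/3})$. The rounds after $k_0$ have total expected cost $O(nr_{k_0}^{1/3})+o(n)$. Apply Markov's inequality to these rounds and let $k_0\to\infty$. The total cost is then $O(nr^{1/3})$ with high probability.

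*Part 3.* We may take $d\le1$. If $r\le2\sqrt d$, use Parts 1 and 2. Otherwise, for $r\ne r'$, let
$$x=\max\{r/r',\,(1-r)/(1-r')\}=1+O(\sqrt d).$$
Fill a sequence of slots independently. With probability $1/x$, a slot takes the next subject of risk $r$, or a dummy of risk $r$ if none is left. Otherwise, it takes a dummy of risk $(xr'-r)/(x-1)\in[0,1]$. The slot statuses are independent with risk $r'$, and $xan+o(n)$ slots seat all $\lfloor an\rfloor$ subjects with high probability. Therefore
$$V(\alpha+a\delta_r)\le V(\alpha+xa\delta_{r'})\le V(\alpha+a\delta_{r'})+ca(x-1).$$
Applying the resulting inequality along a coupling shows that $V$ is uniformly continuous in Wasserstein distance on finitely supported probability measures on $[0,p]$. Homogeneity gives the extension. □

**Proof of Lemma 3.** It suffices to treat one ordered group, with $m$ members and weight $a$, and then iterate. Form $k$ cohorts. Each consists of $\lceil an\rceil$ copies of the group and an instance of $\alpha$ of order $n$. Test every group once.

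Now run phases $1,\dots,k+m-1$. The $\alpha$-subjects of cohort $l$ are resolved in phase $l$. Member $i$ of each group in cohort $l$, if real, is resolved in phase $l+m-i$. By then the later members of its group have been resolved or are dummies, so it can be labeled with its updated risk.

Consider the ideal run in which labels are computed from the true statuses. A phase contains at most one member of each group, so its label–status pairs are independent. By (3), the risk of each subject given its label equals that label. Each index $i$ is supplied by at most one cohort. Hence, with high probability, the label counts are at most $n(\alpha+\mathrm{Out}(\Gamma))+o(n)$.

Apply the padding principle in each phase, using only these labels and new tests. Each phase fails with probability $o(1)$. The actual run agrees with the ideal run until the first failure, so it also fails with probability $o(1)$. Thus
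$$kV(\alpha+\mathrm{In}(\Gamma))\le ka+(k+m-1)V(\alpha+\mathrm{Out}(\Gamma)).$$
Divide by $k$ and let $k\to\infty$. □

**Proof of Theorem 3.** Fix $\tau>\tau_0$, with $\tau<\nu([q,\pi])$ in PS. Fix a cutoff $s_0\in(0,q)$. Let $\eta>0$ be small, with $q/\eta$ an integer. Let $R$ round risks in $[0,\rho]$ down to multiples of $\eta$, and let it act on measures by push-forward.

*Step 1: Layouts.* Call a real member of risk $r$ that occupies $[u,v]$

- a *filler* if $r\le\rho v$;
- an *anchor* if $q\le r\le\rho$ and $Se\,r/Q(v)=b$.

Every $r\in[q,\rho]$ has an anchor position inside $[0,\pi]$. In PS it is $[0,r]$. In CT, (1) and the monotonicity of $r/Q(r)$ give $Q(r)\le Se\,r/b\le Q(\pi)$, so its upper end lies in $[r,\pi]$. In particular, $\rho\le\pi$. By (3) and $Q(v)\ge Se\,v$, the updated risk of a filler or an anchor lies in $[0,\rho]\cup\{b\}$.

A *layout* is an ordered group with $v_m=\pi$ and the following properties.

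- Its real members are fillers and anchors whose risks are multiples of $\eta$ in $[s_0,\rho]$.
- It has at most one anchor, and exactly one in PS. An anchor's risk is at least that of every filler.
- In each of the at most two segments of $[0,\pi]$ outside the anchor, the fillers are placed contiguously downward from the upper end, in nonincreasing order of risk. One dummy occupies the rest of the segment.

There are finitely many layouts. Each has at most $M=\lceil-\ln(1-\pi)/s_0\rceil$ real members.

*Step 2: A fixed point.* Let $\mathcal S$ be the simplex of weightings of layouts with total weight $\tau$. Write $\mathrm{Out}^\circ$ for the restriction of $\mathrm{Out}$ to $[0,\rho]$. For $\Gamma\in\mathcal S$, consider the linear program

$$\max_{\Gamma'\in\mathcal S}\ \sum_k(M+1)^k\,\mathrm{In}(\Gamma')(\{k\eta\})\quad\text{subject to}\quad \mathrm{In}(\Gamma')\le R\nu+R\,\mathrm{Out}^\circ(\Gamma).$$

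It is feasible: use the layout with no real member in CT, and layouts with only an anchor in PS. Its solution set is nonempty, compact, and convex. This set has a closed graph in $\Gamma$, because the value of a bounded linear program is continuous over its feasible right-hand sides. By the fixed-point theorem of Kakutani (1941), some $\Gamma$ solves its own program. For this $\Gamma$,

$$\mathrm{In}+\sigma=R\nu+R\,\mathrm{Out}^\circ\tag{6}$$

with a leftover measure $\sigma\ge0$. We show that $\sigma$ is concentrated below $s_0$ when $\eta$ is small. Suppose instead that $\sigma(\{s\})>0$ for some $s\ge s_0$.

*Step 3: Every layout in use is nearly full.* Take a layout with positive weight. It is impossible to obtain another layout by deleting members of risk below $s$ and adding one of risk $s$. Otherwise, shifting a little weight to the new layout would be feasible and would increase the objective.

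It follows that the layout has a real member of risk at least $s$. If not, replace all its real members by one of risk $s$. This is an anchor if $s\ge q$, and a top filler if $s<q$ in CT. If $s<q$ in PS, the anchor already exceeds $s$. Consequently, any anchor has risk at least $t=\max\{q,s\}$.

Delete the fillers of risk below $s$. Each segment now has one uncovered interval $[u,v]$. A filler of risk $s$ cannot be added there, so
$$v<\max\{u\oplus s,\ s/\rho\}.$$

In CT, Lemma 1 gives $j(v)-j(u)\le j(\pi\wedge(s/\rho))$ for each of the at most two gaps. The remaining real members also account for at least $Cs$. In PS there is one gap, and $u\ge t$. If $v<s/\pi$, its increment in $j$ is at most $j(\pi\wedge(s/\pi))-j(t)$. Otherwise, Lemma 1 bounds it by $j(\pi\wedge(t\oplus s))-j(t)$. In both models,

$$\sum_{\text{real members with }r\ge s}\Delta h\ \ge\ C-\gamma(s)\ \ge\ Cs_0.\tag{7}$$

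*Step 4: There is too little information to fill them.* Put $\phi=G-\ell_s$, so that $\phi(b)=0$.

First, $\phi\ge0$ on $[0,\rho]$. Since $-(1-r)\ln(1-r)/r$ is decreasing, $G(r)\ge r\ln(b/r)$. Also $\ln(b/r)\ge\ln(Se/Q(\pi))\ge L(\pi)=C$. These bounds, with $s\le b$ and $\kappa\le C$, give $G\ge\ell_s$.

Next, $\Delta G=\Delta h$, because $\mathbf E[r']=r$. Consider a real member of risk $r$.

- If $r\ge s$, then $r'\ge\theta s$. For $x\in[\theta,1]$ we have $x\max\{\ln(1/x),C\}\ge\kappa$. Hence $\ell_s(r')\ge\kappa s(1-r'/b)$, so $\Delta\ell_s\le0$ and $\Delta\phi\ge\Delta h$.
- If $r<s$ and $\ell_s(r)=Cr$, then $\Delta\ell_s\le Cr\le\Delta h$ by Lemma 1. Thus $\Delta\phi\ge0$.
- Otherwise, $\ell_s(r)=\ell^\circ(r)$, where $\ell^\circ(x)=x\max\{\ln(s/x),0\}\le\ell_s(x)$. The function $h-\ell^\circ$ is concave, so $\Delta\ell_s\le\Delta\ell^\circ\le\Delta h$. Again $\Delta\phi\ge0$.

Sum over all real members and layouts. By (7), then (6), then (5),

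$$\tau(C-\gamma(s))\le\int\phi\,d\mathrm{In}-\int\phi\,d\mathrm{Out}^\circ\le\int\phi\,d\nu+o(1)\le\tau_0(C-\gamma(s))+o(1).$$

The term $o(1)$ is the effect of rounding a total mass of at most $1+\tau M$. It tends to zero with $\eta$, uniformly over grid points $s\ge s_0$. Indeed, rounding never crosses $s$, and the functions $\phi$ are equicontinuous on each side of $s$. We obtain $(\tau-\tau_0)Cs_0\le o(1)$, a contradiction for small $\eta$.

*Step 5: The cost.* By (6), $\sigma$ has mass at most one. Since it is concentrated below $s_0$, we have $V(\sigma)\le cs_0^{1/3}$. Let $p=\int r\,d\nu$. Updating preserves mean risk and rounding does not increase it, so (6) also gives $b\,\mathrm{Out}(\{b\})\le p$.

Put $\chi=R\,\mathrm{Out}^\circ$. By (6) and Lemmas 2 and 3, every population $\alpha$ satisfies
$$V(\alpha+R\nu+\chi)\le B+V(\alpha+\chi),\qquad B=\tau+\frac{c_bp}b+cs_0^{1/3}+\tau M\omega(\eta).$$
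Iterating gives $kV(R\nu)\le V(kR\nu+\chi)\le kB+V(\chi)$ for every $k$. Hence $V(R\nu)\le B$. Let $\eta\to0$, then $s_0\to0$, and then $\tau\to\tau_0$. This yields
$$V(\nu)\le\tau_0+\frac{c_bp}b=\frac1C\int(h(r)+r\ln b)\,d\nu(r).\qquad\square$$

**Proof of Lemma 4.** By (4) and Lemma 1, there are constants $c_1\in(0,1)$ and $c_2$, independent of $\nu$ and of the choice of $q$ in PS, such that
$$\gamma(s)\le(1-c_1)C,\qquad \gamma(s)\le c_2\,s\ln(e/t).$$
The second bound uses $L(u)\le L(0)<\infty$ in CT, and $L(u)\le\ln(1/u)$ in PS. Put $n_s=\int\min\{r/s,1\}\,d\nu$ and $c_3=\kappa(1-\rho/b)$. Then $\int\ell_s\,d\nu\ge c_3sn_s$.

Let $\xi(x)=x\ln(e/x)$, which is increasing on $[0,1]$ and dominates $h$. Choose $\epsilon\in(0,\rho\pi)$ so small that
$$\xi(\epsilon)\le\frac{c_1C}8,\qquad \sup_{0<x\le\epsilon}\xi(x)\ln(e/x)\le\frac{c_1c_3C}{2c_2}.$$
Set $K_0=4\ln(e/\epsilon)/c_1$ and $H=C\tau_0$. The hypothesis says that $\ln(e/\epsilon)\int r\,d\nu\le c_1H/4$.

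It follows that $H\le H/4+\xi(\epsilon)\nu((0,\epsilon))$, so $\nu((0,\epsilon))>2\tau_0$. In PS we can therefore choose a quantile $q>0$ with $\nu((q,\pi])\le2\tau_0\le\nu([q,\pi])$.

Fix $s$. If $\int(G-\ell_s)\,d\nu\le c_1H$, the first bound on $\gamma$ gives (5). Suppose otherwise. With $x=\max\{r,s\}$,
$$G(r)-\ell_s(r)\le r\ln(e/x)=\min\{r/s,1\}\,\xi(x).$$
The region $x\ge\epsilon$ contributes at most $c_1H/4$ to the integral. The region $t<x<\epsilon$ is empty in CT. In PS it contributes at most $2\tau_0\xi(\epsilon)\le c_1H/4$. The remaining region contributes at most $n_s\xi(t\wedge\epsilon)$. Hence $c_1H/2\le n_s\xi(t\wedge\epsilon)$, and
$$\tau_0\gamma(s)\le\frac{2c_2}{c_1C}\,sn_s\,\xi(t\wedge\epsilon)\ln\frac e{t\wedge\epsilon}\le c_3sn_s\le\int\ell_s\,d\nu.\qquad\square$$

**Proof of Lemma 5.** Generate the estimated risks by applying the quantile function of $\mu$ to independent uniform variables, and rank the subjects by these variables. Split $[0,1]$ into $J$ equal intervals. Let $p_k\in(0,1)$ be the mean of the quantile function on the $k$th interval. By Lemma 2, $\alpha_J=J^{-1}\sum_k\delta_{p_k}$ satisfies $V(\alpha_J)\to V(\mu)$.

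Resolve the subjects of ranks $\lceil kN/J\rceil$, $1\le k<J$, by confirmation in CT or by $\lceil\sqrt N\rceil$ individual tests each in PS. These subjects separate the others into $J$ tiers. Shuffle each tier, label tier $k$ with $p_k$, and run a padded procedure for $\alpha_J$.

As in Lemma 2 of Aprahamian et al. (2020), condition on the separating order statistics. The statuses are then independent, with a common risk $\hat p_k$ in tier $k$, and $\hat p_k-p_k=O_{\Pr}(N^{-1/2})$. If the tier sizes are $N_k$, the likelihood ratio of the actual law to the nominal law has nominal second moment
$$\prod_k\left(1+\frac{(\hat p_k-p_k)^2}{p_k(1-p_k)}\right)^{N_k}=O_{\Pr}(1).$$
By the Cauchy–Schwarz inequality, the actual failure probability also vanishes. The cost bound holds for every status vector. Fixing the tester's random choices at their best values gives a static scheme. Finally, let $J$ grow, and the slack in the budget shrink, sufficiently slowly with $N$. □

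**Proof of Theorem 1.** *Part 1* is a version of the rate-distortion converse of Shannon (1959). Assume $\mathbf E[T]<\infty$, and condition on the estimated risks $p_i$ and on the scheme's random choices.

Let $Z_i$ be the posterior risk of subject $i$ just before confirmation, or at the end if it is never confirmed. Then $\mathbf E[Z_i]=p_i$. A screening test conveys at most $C$, and a confirmation conveys $h(Z_i)$. The final conditional entropy is at most the sum of $h(Z_i)$ over unconfirmed subjects. Hence
$$\sum_i\big(h(p_i)+p_i\ln b\big)\le C\,\mathbf E[T]+\sum_i\mathbf E[h(Z_i)+Z_i\ln b].$$
Nonnegativity of relative entropy gives, for all $z\in[0,1]$,
$$h(z)+z\ln b\le C\lambda_2(1-z),\qquad h(z)+z\ln b\le C\lambda_1z+\ln(1+be^{-C\lambda_1}).$$
Use the first inequality for confirmed subjects and the second for the others. The last sum is then at most $C\,\mathbf E[\lambda_1FN+\lambda_2FP]+Ne^{-C\lambda_1}$. Averaging proves Part 1.

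*Part 2.* Take $K=K_0+h(b)/b$. Lemma 4 and Theorem 3, with $\nu=\mu$, give $V(\mu)\le c^*$. Apply Lemma 5. False negatives occur only on failure, so they add $o(N)$ to the expected cost. □

**Proof of Theorem 2.** *Part 1.* Assume $\mathbf E[T]<\infty$, and condition on the estimated risks $p_i$ and on the scheme's random choices. Let $\varepsilon_i$ be the error probability of subject $i$.

Define $d(u)=0$ for $u\le\pi$ and $d(u)=C-I(u)$ for $u>\pi$. This function is convex, nondecreasing, and continuously differentiable, with $d(1)=C$. Let $U_k$ be the posterior probability, just before test $k$, that its group contains a positive subject. The chain rule and Fano's inequality give

$$C\,\mathbf E[T]\ge\sum_i\big(h(p_i)-h(\varepsilon_i)\big)+\mathbf E\sum_{k\le T}d(U_k).\tag{8}$$

We bound the last term with a potential. For $x,y\ge0$, let
$$f(x,y)=(x+y)\,d\!\left(\frac x{x+y}\right),\qquad F(x,y)=\sum_{k\ge0}f(\theta^kx,y),$$
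with $f(0,0)=0$. Both functions are convex, homogeneous, and nondecreasing in $x$. Since $d(u)\le Cu$, we have $F(x,y)\le Cx/Se$. With $u=x/(x+y)$, convexity of $d$ gives $\partial_xf=d(u)+(1-u)d'(u)\le d'(u)$. Therefore

$$F(x,y)-F(\theta x,y)=f(x,y)\le d(u),\qquad Se\,\partial_xF(x,y)\le d'(u).\tag{9}$$

The identity $h(p)=I(p)+(1-Se\,p)\,h(\theta p/(1-Se\,p))$ and the equality in (9) show, by induction on the recursion for $g$, that

$$Cg(p)=h(p)+F(p,1-p).\tag{10}$$

Call a positive subject *exposed* once it has been the only positive member of a group that tested positive. Given the history, let $x_i$ be the probability that $i$ is positive and unexposed, and let $y_i$ be the probability that it is negative. Note that $x_i/(x_i+y_i)\le1-y_i$. We claim that test $k$ lowers $\sum_iF(x_i,y_i)$ by at most $d(U_k)$ in conditional expectation.

Let $w_i\le x_i$ be the probability that $i$ is unexposed and is the only positive member of the tested group. For nonmembers, $w_i=0$. After the test, $(x_i,y_i)$ has conditional mean $(x_i-Se\,w_i,\,y_i)$. By Jensen's inequality, the expected decrease for subject $i$ is at most $F(x_i,y_i)-F(x_i-Se\,w_i,y_i)$.

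Let member $i_0$ have the largest posterior risk $z$ in the group. By (9), its decrease is at most $d(z)$, and that of any other member $i$ is at most $w_id'(z)$. The event that $i_0$ is positive and the events defining the other $w_i$ are pairwise disjoint. Hence $U_k\ge z+\sum_{i\ne i_0}w_i$, and
$$d(z)+d'(z)\sum_{i\ne i_0}w_i\le d(U_k).$$
This proves the claim. Summing over the tests,

$$\mathbf E\sum_{k\le T}d(U_k)\ge\sum_iF(p_i,1-p_i)-\frac C{Se}\sum_i\Pr(i\text{ is positive and never exposed}).\tag{11}$$

We finish by changing one status, a device also used by Hintze et al. (2024). Fix a status vector and a history in which $i$ is positive and never exposed. Making $i$ negative leaves the probability of each positive outcome unchanged and does not lower that of any negative outcome. Thus
$$\Pr(i\text{ is positive, never exposed, and declared positive})\le\frac{p_i}{1-p_i}\Pr(i\text{ is a false positive}).$$
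Adding the probability of a false negative shows that the $i$th probability in (11) is at most $\varepsilon_i/(1-p_{\max})$. Combine (8), (10), and (11), and average using the concavity of $h$.

*Part 2.* Test each subject of risk above $\pi$ individually, until it tests positive or its risk is at most $\pi$. This takes boundedly many tests, because $p_{\max}<1$. Let $a$ be the expected number of these tests per subject, and let $\nu$ be the risk measure of the subjects not found positive.

Apply Lemma 3 with one-member groups to finitely supported approximations of $\mu$ that preserve the number of tests prescribed for each risk. Lemma 2 then gives $V(\mu)\le a+V(\nu)$. Moreover,
$$\int r\,d\nu\le\mathbf E[\tilde P],\qquad \int h\,d\nu\ge\mathbf E[h(\tilde P)]-\frac{h(\pi)}\pi\,\mathbf E[\tilde P].$$
With $K=K_0+h(\pi)/\pi$, Lemma 4 and Theorem 3 yield
$$V(\mu)\le a+\frac1C\int h\,d\nu=\mathbf E[g(\tilde P)].$$
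Apply Lemma 5. □

## Appendix B. Case Study: Verification of the Condition

**Proof of Corollary 1.** By Theorem 2(1), Theorem 3, and Lemma 5, it suffices to verify (5) for $\nu=\mu$. The truncation at $\pi$ does not affect the digits below. We have
$$\mathbf E[\tilde P]\approx0.003244,\qquad \mathbf E[h(\tilde P)]\approx0.016704,\qquad \tau_0<0.0282,\qquad \kappa>0.1497.$$
Take $q=0.027$, so that $\mu([q,\pi])>0.029>\tau_0$.

We use two lower bounds on $\ell_s$. First, $\ell_s(r)\ge\kappa s(1-r)$ for $r\ge\theta s$. Second, $\ell_s(r)\ge r\max\{\ln(s/r),0\}$. The integral of the latter against an exponential density of rate $\beta$ is $A(\beta s)/\beta$, where
$$A(z)=\int_0^z\frac{1-e^{-x}}x\,dx-1+e^{-z}\ \ge\ \ln z-0.423.$$

*Case I: $s\le q$.* The upper end $v=\max\{q\oplus s,\,s/\pi\}$ in (4) satisfies $v-q\le1.121s$ and $v<0.0573$. The slope in Lemma 1 at $q$ is below 1.784. Hence
$$\tau_0\gamma(s)\le0.0282\cdot1.784\cdot\frac{1.121s}{0.9427}<0.06s.$$
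For $s\le0.005$, the first lower bound gives
$$\int\ell_s\,d\mu\ge\kappa s\big(\mu([\theta s,\pi])-\mathbf E[\tilde P]\big)>0.07s.$$
For $0.005\le s\le q$, the first bound applied to the first mixture component gives at least $0.031s$. The second bound applied to the second component gives at least $0.765(\ln(\beta_2s)-0.423)/\beta_2\ge0.030s$. Their sum exceeds $0.06s$.

*Case II: $s\ge q$.* Here $\gamma(s)=j(\pi\wedge(s/\pi))-j(s)$, which decreases for $s\ge\pi^2$. It increases for $s\le\pi^2$, because $uj'(u)=(1-\pi)uL(u)/(1-u)^2$ is increasing on $(0,\pi]$. The latter fact follows by logarithmic differentiation from $L'(u)\ge-Se/u$ and $L(u)\ge C(1-u)/(1-\pi)>1-u$.

The lower bound $\Psi(s)=0.235A(\beta_1s)/\beta_1+0.765A(\beta_2s)/\beta_2$ for $\int\ell_s\,d\mu$ is increasing. It therefore suffices to compare the following values.

| Range of $s$ | Lower bound on $10^3\,\Psi(s)$ | Upper bound on $10^3\,\tau_0\gamma(s)$ |
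|---|---|---|
| $[0.027,\ 0.045]$ | 2.29 | 2.09 |
| $[0.045,\ 0.08]$ | 3.55 | 3.23 |
| $[0.08,\ 0.13]$ | 5.31 | 4.75 |
| $[0.13,\ 0.19]$ | 6.87 | 6.63 |
| $[0.19,\ \pi]$ | 8.11 | 7.73 |

This proves (5). □
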